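# Efficient Simulation of Dependent Sums: Nearly Linear Cost for Positive Markov Fields of Bounded Degree and Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate $P(X_1+\dots+X_n\ge b)$ when $X_i$ is a function of the $i$-th spin of a finite-state pairwise Markov random field. The graph has bounded degree and treewidth, and the factors of the field are bounded above and away from zero. The functions and the threshold are arbitrary, and neither stationarity nor weak interaction is required. We construct an unbiased estimator whose relative moments of every order are bounded and whose expected cost is $O(n\log^{11}n)$ arithmetic operations. The same holds for light-tailed increments modulated by such a field, under uniform moment and variance bounds and for bounded tilts. The estimator thins the exponentially tilted laws of block sums along a binary tree. An entropy inequality shows that the error made at one level of the tree depends on the logarithm of the gap in Chernoff's bound, and not on the number of blocks. If factors may vanish, the problem on a path already contains a decision version of $(\max,+)$-convolution.

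## 1 Introduction

Let $G$ be a graph on $\{1,\dots,n\}$, $n\ge2$, and let $\sigma\in\{1,\dots,q\}^n$ be a vector of spins with law
$$P(\sigma)\propto\prod_i a_i(\sigma_i)\prod_{i\sim j}a_{ij}(\sigma_i,\sigma_j),\tag{1}$$
where the second product runs over the edges. Given real functions $x_i$, put $X_i=x_i(\sigma_i)$ and $S=X_1+\dots+X_n$. We wish to compute $\alpha=P(S\ge b)$, which may be exponentially small. Time-inhomogeneous Markov chains, posterior laws of hidden Markov models, and Ising and Potts models all have the form (1).

An unbiased estimator $Z$ is strongly efficient if $EZ^2/\alpha^2$ stays bounded. Since averaging reduces variance, the real question is what strong efficiency costs. For independent identically distributed light-tailed increments, exponential tilting needs order $n^{1/2}$ replications, hence order $n^{3/2}$ work. Blanchet, Leder and Glynn [2] removed the extra $n^{1/2}$ by recomputing the tilt after every step. Their proof matches a second order expansion of the rate function against the Bahadur–Rao prefactor.

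Neither ingredient is available for (1). The summands may live on many scales and lie arbitrarily close to a lattice. There need not be a rate function or a central limit theorem. On a binary tree at low temperature, for instance, a sum of Ising spins fluctuates on a scale much larger than $n^{1/2}$ [16].

We show that strong efficiency can still be had at nearly linear cost. Suppose that $q$, the degree and the treewidth are bounded, and that all factors lie in a fixed interval $[\kappa,1]$ with $\kappa>0$. Theorem 1 gives, for all functions $x_i$ and all $b$, an unbiased estimator with $EZ^p\le C_p\alpha^p$ for every $p\ge1$, at expected cost $O(n\log^{11}n)$. Here $C_p$ depends on $p$ alone. Every fixed temperature is covered. Theorem 2 treats real-valued light-tailed increments whose laws depend on the site and its spin, assuming uniform moment and variance bounds and a bounded tilt. The logarithmic exponent is not optimized and we make no claim about practical speed. Unlike [2], we consider only scalar sums.

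For uniformly recurrent homogeneous chains, logarithmically efficient samplers are given in [6, 10]. Guarantees for arbitrary weights come from approximate counting. When the spins are independent fair bits, our problem is that of counting knapsack solutions. There Dyer's algorithm [11] was improved to $n^{3/2}\operatorname{polylog}n$ by Feng and Jin [12], and recently to almost linear and nearly linear time [7, 19]. We claim nothing new in that case. For dependent variables, the general guarantees known to us use dynamic programming. They are about cubic in $n$ for chains [14] and polynomial for acyclic structures [1]. We know of no earlier nearly linear bound with arbitrary weights, even for a two-state chain.

Several of our ingredients are borrowed. Merging weighted samples along a tree is divide-and-conquer sequential Monte Carlo [17], and geometric sparsification along a tree appears in [13]. Tilting before a fast Fourier transform is used in [15], and the isolation of witnesses comes from [18]. Proposition 2 adapts a counting argument of [11, 12]. The main new tool is Lemma 3. It combines the entropy inequality behind Csiszár's conditional limit theorem [8] with a logarithmic Sobolev inequality, and bounds the joint effect of arbitrarily many resampling steps.

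Section 2 proves the finite-$n$ estimates that replace exact asymptotics. Section 3 describes the algorithm and Section 4 analyzes it. Section 5 treats general light-tailed increments, and Section 6 explains the role of positivity.

## 2 Large Deviations Results for Dependent Sums

Sections 2 to 4 use the following assumptions.

i) The maximum degree and the treewidth of $G$ are at most $d$.

ii) All factors in (1) take values in $[\kappa,1]$, where $\kappa>0$.

The numbers $q\ge2$, $d\ge1$ and $\kappa$ are fixed, and constants in $O(\cdot)$ depend only on them. We charge unit cost for an arithmetic operation, a comparison, an integer part, an elementary function or a uniform random number.

Subtracting constants, we assume $\max_s x_i(s)=0$ for each $i$. The problem is trivial if $b>0$ or if all the $x_i$ vanish. If $b=0$, replacing $b$ by half the largest negative value among the $x_i(s)$ leaves the event unchanged. So we assume $b<0$.

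A *hierarchy* is a binary tree of vertex sets, called *blocks*. The root is $\{1,\dots,n\}$, the leaves are the singletons, and every other block is the disjoint union of its two children. Leaves have height zero, and $H$ denotes the height of the root.

**Lemma 1.** *Under i), one can find in time $O(n\log n)$ a hierarchy with $H=O(\log n)$ in which at most $w=d(3d+3)$ edges leave any block.*

*Proof.* A graph of treewidth at most $d$ has a rooted binary tree decomposition of depth $O(\log n)$ with bags of size at most $3d+3$, and it can be found within this time [3, 4]. Assign each vertex to the highest node whose bag contains it. Let $U_t$ be the set of vertices assigned to $t$ or its descendants. Build $U_t$ by uniting the sets of the children of $t$ and then adding the vertices assigned to $t$ one at a time, skipping empty sets. An edge leaving any of these intermediate sets has an endpoint in the bag of $t$, so there are at most $w$ such edges. □

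Fix this hierarchy, and number the vertices so that every block is an interval. An initial segment $\{1,\dots,k\}$ is then a union of at most $H$ blocks, so at most $wH$ edges leave it.

For $\theta\ge0$ let $dP_\theta\propto e^{\theta S}dP$. Define
$$B(\theta)=Ee^{\theta(S-b)},\qquad \varphi(s)=e^{-\theta(s-b)}I(s\ge b).$$
Thus $B(\theta)$ is Chernoff's bound, and
$$\alpha=B(\theta)\,E_\theta\varphi(S).\tag{2}$$
Tilting changes the vertex factors and leaves the edge factors as they are.

Put $\delta=\kappa^{d+1}/q$. Under $P$, each spin takes each value with probability at least $\delta$, whatever the other spins. Write $u_i(s)=-\theta x_i(s)\ge0$. Since $u_i$ vanishes somewhere,
$$\delta e^{-u_i(s)}\le P_\theta(\sigma_i=s\mid\sigma_j,\ j\ne i)\le\delta^{-1}e^{-u_i(s)}.\tag{3}$$
By averaging, these bounds also hold given only some of the other spins.

The next lemma is our substitute for a local limit theorem.

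**Lemma 2.** *Let $\mathcal E=\{\max_i|X_i|\le t\}$. Then*
$$P_\theta(b\le S<b+2t)\ge\frac{\kappa^{2wH}}{n}\,P_\theta(\mathcal E,\,S\ge b)\,P_\theta(\mathcal E,\,S<b).$$

*Proof.* Take two independent configurations with law $P_\theta$. The $k$-th hybrid uses the second on $\{1,\dots,k\}$ and the first elsewhere. Suppose both satisfy $\mathcal E$, the first has $S\ge b$, and the second has $S<b$. The sums of consecutive hybrids differ by at most $2t$, so some hybrid with $0\le k<n$ has its sum in $[b,b+2t)$.

It remains to bound the law of each hybrid by $\kappa^{-2wH}P_\theta$. Write $P_\theta=z^{-1}c\cdot(\mu\otimes\mu')$. Here $\mu,\mu'$ are probability laws on the two sides of the cut, $c$ is the product of the factors of the cut edges, and $c,z\in[\kappa^{wH},1]$. The hybrid's law is the product of the two marginals of $P_\theta$. This is at most $z^{-2}\mu\otimes\mu'=(zc)^{-1}P_\theta$. □

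Set
$$L=\left\lceil1+\log\left(256\,n^3q^2\delta^{-2}\kappa^{-2wH}\right)\right\rceil.$$
Then $L$ is of order $\log n$, and $L\ge1+\log(nq)$.

**Proposition 1.** *One can compute in time $O(nL)$ a number $\theta>0$ such that $B=B(\theta)$ satisfies*
$$\alpha\ge e^{-L}B.\tag{4}$$

*Proof.* We first show that $\min_{\theta\ge0}B(\theta)\le e^{L-1}\alpha$. If $\alpha\ge1/2$, use $B(0)=1$. Otherwise, since $P_\theta(S\ge b)\to1$ as $\theta\to\infty$, there is $\theta_0>0$ with $P_{\theta_0}(S\ge b)=1/2$. Let $\theta_0t=\log(4nq/\delta)$. By (3), $P_{\theta_0}(\mathcal E^c)\le1/4$. Lemma 2 and (2) give
$$\frac{\alpha}{B(\theta_0)}\ge\left(\frac{\delta}{4nq}\right)^2\frac{\kappa^{2wH}}{16n}\ge e^{1-L}.$$

The function $\log B$ is convex, vanishes at zero and has derivative at most $|b|$. It is at least $\theta|b|+n\log\delta$, because $P(S=0)\ge\delta^n$. Hence its minimum over the grid $\{j/|b|:1\le j\le1+n\log(1/\delta)\}$ exceeds its minimum over $[0,\infty)$ by at most one. Bisection finds the best grid point with $O(\log n)$ evaluations. Each costs $O(n)$ by the sum-product recursion along the hierarchy. □

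From now on $\theta$ is this number. Define the *activity* of a block $v$ by
$$A_v=\sum_{i\in v}\sum_s u_i(s)e^{-u_i(s)},$$
and let $A$ be the activity of the root. Call $v$ *wide* if $A_v>32L^2/\delta$, and *narrow* otherwise. Singletons are narrow, and so are the children of a narrow block.

The next result says that when the activity is large, lowering the threshold slightly cannot increase the probability by much.

**Proposition 2.** *If the root is wide, one can compute in time $O(nL)$ numbers $\Delta>0$ and $g\ge1$ such that*
$$\theta\Delta\le1,\qquad P(S\ge b-\Delta)\le g\alpha,\tag{5}$$
*and*
$$\frac{gA}{\theta\Delta}=O(nL).\tag{6}$$

*Proof.* Let $m(u)=\sum_{i,s}e^{-u_i(s)}I(u_i(s)\ge u)$. This function is nonincreasing, is at most $nqe^{-u}$, and has integral $A$ over $(0,\infty)$. Put $J=\lceil\log_2(nq)\rceil\le2L$. Let $u_*$ maximize $um(u)$ over $\{1,2^{-1},\dots,2^{-J}\}$, and set $m_*=m(u_*)$.

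The integrals of $m$ over $(0,2^{-J})$ and $(L,\infty)$ are at most one each. Those over $(2^{-J},1)$ and $(1,L)$ are at most $Ju_*m_*$ and $Lu_*m_*$. Therefore $A\le2+3Lu_*m_*$, which gives
$$u_*m_*\ge A/(4L),\qquad \delta m_*\ge8L.\tag{7}$$

Set $\Delta=u_*/\theta$, and let $N$ count the sites with $u_i(\sigma_i)\ge u_*$. Revealing the spins one at a time and using (3), we get $E_\theta e^{-N}\le e^{-\delta m_*/2}$. Hence
$$P(S\ge b-\Delta,\ N<\delta m_*/4)\le eB\,P_\theta(N<\delta m_*/4)\le e^{1-2L}B\le\alpha.$$

If $S\ge b-\Delta$ and site $i$ is counted by $N$, then resetting $\sigma_i$ to a fixed maximizer of $x_i$ yields a configuration $\tau$ with sum at least $b$. For given $i$ and $\tau$, the configurations sent to $\tau$ have total probability at most $P(\tau)/\delta$. Summing over $i$ and $\tau$,
$$E[N;\,S\ge b-\Delta]\le n\alpha/\delta.$$
Thus (5) holds with $g=1+4n/(\delta^2m_*)$. By (7), $gA/u_*\le4Lgm_*$, which is $O(nL)$ because $m_*\le nq$. □

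## 3 The Algorithm and Its Intuitive Analysis

Let $\partial v$ be the set of vertices of a block $v$ that have a neighbour outside $v$. For a singleton we always take $\partial v=v$. Let $\nu_{v,\beta}$ be the law of $\sum_{i\in v}X_i$ under $P_\theta$, given that the spins on $\partial v$ equal $\beta$. Each block has $O(1)$ boundary values $\beta$, and the root has one.

We shall use the following Markov property. For a partition into blocks, the blocks are independent given all their boundary spins, and the conditional law of each depends only on its own boundary. In particular, if $v$ has children $v',v''$,
$$\nu_{v,\beta}=\sum_{\beta',\beta''}\pi_v(\beta',\beta''\mid\beta)\ \nu_{v',\beta'}*\nu_{v'',\beta''},\tag{8}$$
where $\pi_v$ is the conditional law of the children's boundary spins. The sum-product recursion gives all the $\pi_v$ in time $O(n)$.

The algorithm follows (8), replacing each law by a random probability measure with few atoms and the correct mean. Put
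$$K=12L(H+1),\qquad \eta=e^{-L}/K,\qquad h=\Delta/(L+1),$$
where $h$ is needed only if some block is wide. For a law $\nu$ with left-continuous quantile function $Q$, call $[Q(\eta),Q(1-\eta)]$ its *window*, and let $\rho(\nu)$ be the length of the window. We use two thinning rules.

**Thinning by quantiles.** Divide $(\eta,1-\eta]$ into *bands*, the maximal intervals on which $\lceil\theta Q\rceil$ is constant. Cut each band $(l,r]$ at the points
$$r-(r-l)(1+1/K)^{-j},\qquad j=1,\dots,j_0,$$
where $j_0$ is the least integer with $(1+1/K)^{-j_0}\le\eta$. The resulting intervals, together with $(0,\eta]$ and $(1-\eta,1)$, are the *strata*. Draw a uniform point $U_I$ in each stratum $I$, independently, and return the measure with an atom of mass $|I|$ at each $Q(U_I)$.

The output has mean $\nu$ and $O(KL(1+\theta\rho(\nu)))$ atoms. Every stratum $I$ either has length at most $\eta$, or is followed within its band by strata of total length $K|I|$.

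**Thinning by cells.** This rule applies to a mixture of convolutions $\nu'*\nu''$ of finitely supported laws, and it avoids listing all pairs of atoms. Call $[ih,(i+1)h)$ cell $i$. Let
$$W=2+h^{-1}\max\rho,$$
the maximum being over all the laws $\nu',\nu''$ involved. Each window meets at most $W$ cells.

For each cell meeting the window of $\nu'$, expand its mass in binary to $\ell=\lceil\log_2(W/\eta)\rceil$ places. Let $D'_r$ be the set of these cells whose digit at place $2^{-r}$ is one. Then
$$\nu'=\sum_{r=0}^{\ell}2^{-r}\sum_{i\in D'_r}\nu'(\cdot\mid\text{cell }i)+e',$$
where $e'$ is a nonnegative measure of mass at most $3\eta$. Decompose $\nu''$ in the same way. Then $\nu'*\nu''$ is the sum of a *remainder* $e'*\nu''+(\nu'-e')*e''$, of mass at most $6\eta$, and of the *pieces*
$$2^{-r-s}\sum_{i\in M_t}\nu'(\cdot\mid\text{cell }i)*\nu''(\cdot\mid\text{cell }t-i),\qquad M_t=\{i\in D'_r:t-i\in D''_s\},$$
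indexed by $(r,s,t)$. Such a piece is supported in $[th,(t+2)h)$.

A *round* replaces each piece and each remainder in the mixture by one atom of the same mass, at a point drawn from its normalized law. The points within a round may be dependent. The rule returns the average of $\lceil8gK\rceil$ independent rounds. Its mean is the given mixture.

**Algorithm 1**

Compute $\theta$, $B$ and the $\pi_v$. If the root is wide, compute $\Delta$ and $g$. Use fresh randomness for every thinning.

STEP 1: For each singleton $v$ and each $\beta$, thin $\nu_{v,\beta}$ by quantiles and call the result $\hat\nu_{v,\beta}$.

STEP 2: For $k=1,\dots,H$, each block $v$ of height $k$ and each $\beta$, consider
$$\bar\nu_{v,\beta}=\sum_{\beta',\beta''}\pi_v(\beta',\beta''\mid\beta)\ \hat\nu_{v',\beta'}*\hat\nu_{v'',\beta''}.$$
Thin it by quantiles if $v$ is narrow, and by cells if $v$ is wide. Call the result $\hat\nu_{v,\beta}$.

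STEP 3: Output $Z=B\int\varphi\,d\hat\nu_{\rm root}$.

One might expect each thinning to add relative variance $1/K$, which would force $K$ to be of order $n$. However, thinning preserves total mass exactly, so it makes no error on constants. The function against which a block's law is eventually integrated is proportional to the density of that block under the zero-variance measure $P(\cdot\mid S\ge b)$ with respect to $P_\theta$. Only its departure from a constant matters, and this departure is measured by a relative entropy. The entropies of all blocks of one height add up to at most $\log(B/\alpha)\le L$. So a whole level should add relative variance of order $L/K$.

Two rules are needed because of cost. Thinning by quantiles tolerates the jump of $\varphi$ at $b$, but its cost is quadratic in the window length, and strong dependence makes windows long. Thinning by cells is nearly linear in the window length, but pays a factor $g$ for the jump. By (6), the windows and $g$ cannot both be large.

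**Theorem 1.** *Under i) and ii), for all functions $x_i$ and all $b$, the output of Algorithm 1 satisfies $EZ=\alpha$ and*
$$(EZ^p)^{1/p}\le4\exp\left((p-1)e^{p/2}\right)\alpha\qquad\text{for every }p\ge1.\tag{9}$$
*Its expected cost is $O(n\log^{11}n)$.*

By Chebyshev's inequality, relative error $\varepsilon$ is therefore reached with probability $3/4$ at expected cost $O(\varepsilon^{-2}n\log^{11}n)$.

## 4 Rigorous Analysis of Error and Cost

We use two standard facts about entropy. First, the relative entropy of a law with respect to a product law is at least the sum of the relative entropies of its marginals [8]. Second, let $T$ be a bounded function of finitely many independent variables, and let $T_i$ be any bounded function of all but the $i$-th. Then [5, Theorem 6.6]
$$\operatorname{Ent}(e^{\lambda T})\le\sum_iE\left[e^{\lambda T}\phi(-\lambda(T-T_i))\right],\qquad \phi(x)=e^x-x-1,\tag{10}$$
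where $\operatorname{Ent}(Y)=E[Y\log Y]-EY\log EY$.

**Lemma 3.** *Let $\Psi:\mathbb R^m\to[0,1]$ be measurable. For $j\le m$ let $\hat\nu_j=\sum_r\omega_{jr}\xi_{jr}$ be a finite mixture with fixed positive weights, where the $\xi_{jr}$ are independent random probability measures. Put*
$$\Phi=\int\Psi\,d(\hat\nu_1\otimes\dots\otimes\hat\nu_m),\qquad V=\Phi+e^{-L},$$
*with $L\ge1$. Let $\Phi_{jr}$ be the same integral with $\xi_{jr}$ in place of $\hat\nu_j$. Suppose that for some $\epsilon\le1/4$, almost surely,*
$$\omega_{jr}\le\epsilon,\qquad \omega_{jr}\Phi_{jr}\le\epsilon V\qquad\text{for all }j,r.\tag{11}$$
*Then, whatever the value of $m$,*
$$(EV^p)^{1/p}\le\exp\left(4(p-1)e^{p/2}\epsilon L\right)EV\qquad(p\ge1).$$

*Proof.* Fix a realization of the $\xi_{jr}$. Draw independent labels $R_j$ with laws $(\omega_{jr})_r$, and let $F=\int\Psi\,d\bigotimes_j\xi_{jR_j}$. Then $0\le F\le1$, the mean of $F$ is $\Phi$, and its mean given $R_j=r$ is $\Phi_{jr}$. If $\Phi>0$, the first fact applied to the density $F/\Phi$ gives
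$$\sum_{j,r}\omega_{jr}\left[\Phi_{jr}\log\frac{\Phi_{jr}}{\Phi}-\Phi_{jr}+\Phi\right]\le\Phi\log\frac1\Phi\le LV.\tag{12}$$
The linear terms on the left sum to zero. The last inequality is clear if $\Phi\ge e^{-L}$, and otherwise holds because $x\log(1/x)$ increases on $(0,1/e]$.

Taylor's formula gives
$$(x-y)^2\le2\max(x,y)\,[x\log(x/y)-x+y].$$
By (11), $\omega_{jr}\max(\Phi_{jr},\Phi)\le\epsilon V$. Hence (12) implies
$$\sum_{j,r}\omega_{jr}^2(\Phi_{jr}-\Phi)^2\le2\epsilon LV^2.\tag{13}$$
This also holds if $\Phi=0$, since then all $\Phi_{jr}$ vanish.

Now delete one component and renormalize, setting
$$V_{jr}=e^{-L}+\frac{\Phi-\omega_{jr}\Phi_{jr}}{1-\omega_{jr}}.$$
This variable does not depend on $\xi_{jr}$, and
$$V-V_{jr}=\frac{\omega_{jr}}{1-\omega_{jr}}(\Phi_{jr}-\Phi).$$
In particular $|V-V_{jr}|\le V/3$. Since $|\log(1-y)|\le\frac32|y|$ for $|y|\le1/3$, we obtain from (13)
$$|\log(V/V_{jr})|\le\tfrac12,\qquad\sum_{j,r}\log^2(V/V_{jr})\le8\epsilon L.$$

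Apply (10) to $T=\log V$ and $T_{jr}=\log V_{jr}$, using $\phi(x)\le x^2e^{|x|}/2$. For $1\le\lambda\le p$ this yields
$$\frac{d}{d\lambda}\,\frac{\log EV^\lambda}{\lambda}=\frac{\operatorname{Ent}(V^\lambda)}{\lambda^2EV^\lambda}\le4e^{p/2}\epsilon L.$$
Integrate from $1$ to $p$. □

The next proposition uses nothing about the model except the Markov property and the stated hypotheses.

**Proposition 3.** *Suppose that (4) holds, and that (5) holds if some block is thinned by cells. Then $EZ=\alpha$ and (9) holds.*

*Proof.* The measures of two sibling blocks are independent. By (8) and induction,
$$E\hat\nu_{v,\beta}=E\bar\nu_{v,\beta}=\nu_{v,\beta},\tag{14}$$
where $\bar\nu_{v,\beta}=\nu_{v,\beta}$ for singletons. With (2), this gives $EZ=\alpha$.

*A majorant of $\varphi$.* If no block is thinned by cells, let $\tilde\varphi=\varphi$. Otherwise let $\tilde\varphi=\varphi$ on $[b,\infty)$ and
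$$\tilde\varphi(s)=g^{-1}e^{-(1/h-\theta)(b-s)}\qquad(s<b).$$
Since $1/h-\theta\ge L/\Delta$, we have $\varphi\le\tilde\varphi\le1$, and $\tilde\varphi\le e^{-L}$ below $b-\Delta$. Splitting at $b$ and $b-\Delta$,
$$B\,E_\theta\tilde\varphi(S)\le\alpha+g^{-1}P(S\ge b-\Delta)+Be^{-L}\le3\alpha.\tag{15}$$
The bound $3\alpha$ is trivial when $\tilde\varphi=\varphi$.

In both cases $e^{\theta s}\tilde\varphi(s)$ is nondecreasing, so $f=\tilde\varphi$ satisfies
$$f(x)\le ef(y)\qquad\text{if }x\le y\le x+1/\theta.\tag{16}$$
In the second case $\log\tilde\varphi$ has one jump, of size $\log g$, and slopes of modulus at most $1/h$. So also
$$f(x)\le8gf(y)\qquad\text{if }|x-y|\le2h.\tag{17}$$
Both properties pass to averages of translates of $\tilde\varphi$ and nonnegative constants.

*A martingale.* Let $\mathcal P_k$ be the partition into maximal blocks of height at most $k$. Let $\mathcal F_k$ be generated by the thinnings at heights up to $k$, with $\mathcal F_{-1}$ trivial. Define $\Phi_{-1}=E_\theta\tilde\varphi(S)$ and
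$$\Phi_k=\sum_{(\beta_v)}P_\theta\big(\sigma_{\partial v}=\beta_v,\ v\in\mathcal P_k\big)\int\tilde\varphi\Big(\sum_{v\in\mathcal P_k}y_v\Big)\prod_{v\in\mathcal P_k}\hat\nu_{v,\beta_v}(dy_v).$$
Given $\mathcal F_{k-1}$, the measures created at height $k$ are independent with means $\bar\nu_{v,\beta}$, and each occurs at most once in each term. Substituting these means and using the Markov property gives $E[\Phi_k\mid\mathcal F_{k-1}]=\Phi_{k-1}$.

*One level.* Condition on $\mathcal F_{k-1}$, and introduce a coordinate $y_{v,\beta}$ for each pair $j=(v,\beta)$ with $v$ of height $k$. Let $\Psi$ be the expression for $\Phi_k$ with each such $\hat\nu_{v,\beta}$ replaced by the unit mass at $y_{v,\beta}$. Then $0\le\Psi\le1$, and $\Phi_k$ is the integral $\Phi$ of Lemma 3. The components $\xi_{jr}$ are the unit masses drawn from the strata, or the rounds, according to the rule used.

Fix $j$, and let $f(y)$ be the integral of $\Psi$ over the other coordinates. It is an average of translates of $\tilde\varphi$ and constants in $[0,1]$. Also $\Phi=\int f\,d\hat\nu_j$ and $\Phi_{jr}=\int f\,d\xi_{jr}$. We verify (11) with $\epsilon=3/K\le1/4$.

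Suppose $j$ is thinned by quantiles, and consider a stratum of length $\omega$ whose atom is at $x$. If $\omega\le\eta$, then $\omega f(x)\le e^{-L}/K$. Otherwise the later strata of the same band put mass $K\omega$ in $[x,x+1/\theta]$, and (16) gives $\Phi\ge K\omega f(x)/e$. In both cases $\omega\le1/K$ and $\omega f(x)\le3V/K$.

Suppose $j$ is thinned by cells. Any two rounds give each piece the same mass, at points within $2h$ of each other. The remainders have total mass at most $6\eta$. By (17), $\Phi_{jr}\le8g\Phi_{jr'}+6\eta$ for all $r,r'$. Averaging over $r'$ gives $\Phi_{jr}\le8g\Phi+6\eta$. Since $\omega_{jr}\le1/(8gK)$, condition (11) follows.

*Conclusion.* With $V_k=\Phi_k+e^{-L}$, Lemma 3 and the choice of $K$ give
$$E[V_k^p\mid\mathcal F_{k-1}]\le V_{k-1}^p\exp\left(\frac{p(p-1)e^{p/2}}{H+1}\right),\qquad 0\le k\le H.$$
Finally $Z\le BV_H$, while $BV_{-1}\le4\alpha$ by (4) and (15). This proves (9). □

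Two more lemmas control the cost.

**Lemma 4.** *After preprocessing that is linear in $W$ and in the number of input atoms, up to a factor $O(\ell)$ on the former, one round of thinning by cells has expected cost $O(\ell^2W\log^3W)$.*

*Proof.* Find the windows by weighted selection, distribute the atoms among the cells, and compute the digits. Build alias tables for the conditional laws in the cells and for the factors of the remainders. A draw from any of these then costs $O(1)$.

Fix $r,s$. One fast Fourier convolution gives all the sizes $|M_t|$. It remains to draw a uniform element of each nonempty $M_t$.

A *sweep* does the following for $k=0,\dots,\lceil\log_2W\rceil$. Keep each element of $D'_r$ independently with probability $2^{-k}$. With two convolutions, compute for all $t$ the number and the sum of the kept elements of $M_t$. The first time this number equals one, the sum identifies an element of $M_t$, which is uniform by symmetry.

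For the $k$ with $2^{k-1}<|M_t|\le2^k$, exactly one element is kept with probability at least $1/(2e)$. There are at most $2W$ values of $t$, so the expected number of sweeps needed to serve them all is $O(\log W)$. A sweep costs $O(W\log^2W)$, and there are $O(\ell^2)$ pairs $r,s$. □

Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

**Lemma 5.** *Let $\nu$ be a random probability measure with $E\int e^{t|x-a|}\nu(dx)\le e^R$ for some constants $a$, $R$ and $t>0$. Then $\|\rho(\nu)\|_2=O((R+L)/t)$. In particular, for $\nu=\hat\nu_{v,\beta}$ or $\nu=\bar\nu_{v,\beta}$,*
$$\|\theta\rho(\nu)\|_2=O(A_v+L^2).\tag{18}$$

*Proof.* One of $Q(1-\eta)-a$ and $a-Q(\eta)$ is at least $\rho/2$. Hence $\eta e^{t\rho/2}\le\int e^{t|x-a|}d\nu$, and
$$P\big(t\rho/2>R+\log(1/\eta)+z\big)\le e^{-z}.$$
Since $\log(1/\eta)=O(L)$, the first claim follows.

For (18), take $t=\theta/L$ and let $a$ be the contribution of the boundary spins to the block sum. The quantity $e^{-u}(e^{u/L}-1)$ is at most $2ue^{-u}/L$ for $u\le L$, and at most $e^{1-L}\le1/(nq)$ for $u>L$. By (3),
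$$E_\theta\big[e^{u_i(\sigma_i)/L}\mid\sigma_j,\ j\ne i\big]\le1+\delta^{-1}\big(2A_{\{i\}}/L+1/n\big).$$
Reveal the spins of $v\setminus\partial v$ one at a time and use (14). This shows that $R=\delta^{-1}(2A_v/L+1)$ is admissible. □

*Proof of Theorem 1.* If any block is wide, so is the root. Unbiasedness and (9) therefore follow from Propositions 1 to 3.

For the cost, recall that $K=O(L^2)$. If $v$ is narrow, (18) shows that the number of atoms of $\hat\nu_{v,\beta}$ has $L^2$ norm $O(L^5)$. Its children are narrow and independent, so the number of atoms of $\bar\nu_{v,\beta}$ has $L^2$ norm $O(L^{10})$. Listing, sorting and thinning them has expected cost $O(L^{11})$. There are fewer than $2n$ blocks, so narrow blocks cost $O(nL^{11})$ in all.

If $v$ is wide, (18) applied to its children gives
$$\|W\|_2=O\big(A_vL/(\theta\Delta)\big).$$
By (6) this is polynomial in $n$, so every fixed $L^p$ norm of $\log W$ and of $\ell$ is $O(L)$. By Lemma 4 and the Cauchy–Schwarz inequality, the $O(gL^2)$ rounds have total expected cost
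$$O\big(gA_vL^8/(\theta\Delta)\big).$$
Reading the children's atoms costs at most a constant times the cost of creating them. Blocks of equal height are disjoint, so $\sum_vA_v\le(H+1)A$. By (6), wide blocks cost a further $O(nL^{10})$. □

*Remark.* We count operations on real numbers and do not give a bit-level analysis. The algorithm does not exploit large precision, however. Atom locations are sums of input values, and Fourier transforms are applied only to indicator sequences and their products with the index.

The algorithm also samples approximately from the zero-variance measure.

**Proposition 4.** *Under i) and ii), if $\alpha>0$, one can generate a configuration whose law is within $\varepsilon\in(0,1)$ of $P(\cdot\mid S\ge b)$ in total variation, at expected cost $O(\varepsilon^{-2}n\log^{11}n)$.*

*Proof.* Let each atom keep pointers to the two atoms whose sum it is, so that it carries a configuration of its block. Both rules select these labelled atoms with the correct probabilities, so (14) holds for labelled measures.

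Weight each root atom by $B\varphi$ and average over $N$ independent runs. This gives a random measure $\hat\mu$ on configurations with $E\hat\mu(D)=P(\sigma\in D,\,S\ge b)$. Its total mass $\bar Z$ is the average of the $N$ outputs. Draw from $\hat\mu/\bar Z$, or arbitrarily if $\bar Z=0$. The probability of any set $D$ then differs from $P(D\mid S\ge b)$ by at most $E|1-\bar Z/\alpha|$, which is $O(N^{-1/2})$ by (9). □

## 5 The Case of General Light-Tailed Increments

Keep i) and ii), but now let the $X_i$ be independent given $\sigma$, with laws $F_{i,\sigma_i}$ on $\mathbb R$. No normalization of $X_i$ or $b$ is made. For fixed positive constants $c_0,\lambda,M$ we assume:

iii) For all $i,s$, the variance of $F_{i,s}$ is at least $c_0$, and $\int e^{tx}F_{i,s}(dx)\le M$ for $-c_0\le t\le\lambda+c_0$.

iv) We are given $\theta\in(0,\lambda]$ with $E_\theta S=b$.

v) The normalizing constants, distribution functions and quantile functions of the tilted laws $F^\theta_{i,s}(dx)\propto e^{\theta x}F_{i,s}(dx)$ can be evaluated at unit cost.

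The laws may be lattice, nonlattice or singular, and may all be different. In this section constants may also depend on $c_0,\lambda,M$.

**Algorithm 2**

Run Algorithm 1 with the given $\theta$, treating singletons as narrow and all other blocks as wide. Use $L=\lceil C\log n\rceil$, where $C$, $\Delta$ and $g$ are the constants found in the proof below.

**Theorem 2.** *Under i) to v), the output of Algorithm 2 is unbiased for $\alpha$, satisfies (9), and has expected cost $O(n\log^{11}n)$.*

*Proof.* By iii), the laws $F_{i,s}$ have uniformly exponential tails, and the normalizing constants are bounded above and away from zero. The densities $dF^\theta_{i,s}/dF_{i,s}$ are therefore uniformly bounded below on each compact set. It follows that the tilted laws have variances bounded away from zero, and that
$$\int e^{c_0|x|}F^\theta_{i,s}(dx)=O(1).\tag{19}$$

Let $\mu_{i,s}$ be their means. Hölder's inequality gives $E|Y|\ge(EY^2)^{3/2}(EY^4)^{-1/2}$. So the positive and negative parts of each centred tilted variable have means bounded away from zero. With (19), this provides constants $0<\Delta\le1/\lambda$, $R$ and $c_1>0$ such that
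$$F^\theta_{i,s}[\mu_{i,s}-R,\ \mu_{i,s}-\Delta]\ge c_1,\qquad F^\theta_{i,s}[\mu_{i,s},\ \mu_{i,s}+R]\ge c_1.\tag{20}$$

We first verify (4). Under $P_\theta$, let $S'$ be a copy of $S$ that is independent of it given $\sigma$. Then $S-S'$ has second moment of order $n$ and fourth moment $O(n^2)$. Hence, for some $c>0$,
$$E_\theta|S-b|\ge\tfrac12E_\theta|S-S'|\ge c\sqrt n.$$
The variable $S-b$ is centred and has second moment $O(n^2)$. By the Cauchy–Schwarz inequality, both $P_\theta(S>b)$ and $P_\theta(S<b)$ are at least $c'/n$ for some $c'>0$.

By (19), we can choose $t=O(\log n)$ with $P_\theta(\max_i|X_i|>t)\le c'/(2n)$. The proof of Lemma 2 applies unchanged to the pairs $(\sigma_i,X_i)$. It gives
$$\frac\alpha B\ge e^{-2\lambda t}\,\frac{\kappa^{2wH}}n\left(\frac{c'}{2n}\right)^2=n^{-O(1)},$$
which is (4) for a large enough $C$.

Next we verify (5). Call site $i$ *low* if $X_i-\mu_{i,\sigma_i}\in[-R,-\Delta]$. By (20), at least $c_1n/2$ sites are low, except with $P_\theta$-probability at most $e^{-c_1n/8}$. Choose a site uniformly and redraw its increment from its tilted law. This preserves $P_\theta$. When at least $c_1n/2$ sites are low, it raises $S$ by an amount in $[\Delta,2R]$ with probability at least $c_1^2/2$. Therefore
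$$P_\theta(b-\Delta\le S<b)\le2c_1^{-2}P_\theta(b\le S<b+2R)+e^{-c_1n/8}=O(\alpha/B),$$
by (2) and (4). Since $\theta\Delta\le1$, changing back to $P$ gives (5) with a constant $g$. Proposition 3 now yields unbiasedness and (9).

Finally, (19) and the first part of Lemma 5, with $a=0$ and $t=c_0$, give $\|\rho\|_2=O(|v|+L)$ for the measures of a block $v$. Each singleton thus costs $O(L^4)$. For any other block, $\|W\|_2=O(L(|v|+L))$, and these bounds sum to $O(nL^2)$ over all blocks. As in the proof of Theorem 1, a block has expected cost $O(gL^7\|W\|_2)$. The total is $O(nL^9)$. □

## 6 The Case of Hard Constraints

Assumption ii) allows interactions of any fixed strength, but it does not allow forbidden pairs of spins. Removing it changes the problem. Consider the following question about integer sequences $y_1,y_2,y_3$ indexed by $\{0,\dots,m\}$:
$$\text{is } y_1(k_1)+y_2(k_2)+y_3(k_3)\ge0\ \text{ for some } k_1+k_2+k_3=m\,?\tag{21}$$
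Up to negation, this is the decision version of $(\max,+)$-convolution studied in [9]. We know of no algorithm of nearly linear bit complexity for it.

**Proposition 5.** *Question (21) reduces, in $O(m\log m)$ operations, to approximating $\alpha$ within a factor two for a model (1) on a path of $O(m\log m)$ vertices, with two spin values and factors in $\{0,\frac12,1\}$.*

*Proof.* Let $r$ be the least integer with $2^r\ge8(m+1)^3$, and let $M=1+3\max_{l,k}|y_l(k)|$. Take three paths of $mr$ vertices each, with spins in $\{0,1\}$, and join them end to end by edges whose factors equal one. Give every vertex the factor $a_i(0)=1$, $a_i(1)=1/2$.

Within each path, forbid the consecutive pair $(0,1)$. Also forbid $(1,0)$ unless the left vertex has a position divisible by $r$. All other edge factors equal one. Path $l$ then consists of $rT_l$ ones followed by zeros, where the $T_l$ are independent and
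$$P(T_l=k)=2^{-rk}/z,\qquad z=\sum_{k=0}^m2^{-rk}.$$

At position $rk$ of path $l$, give spin one the value $y_l(k)-y_l(k-1)+M$. All other values are zero. With $b=Mm-\sum_ly_l(0)$,
$$S-b=\sum_ly_l(T_l)+M\Big(\sum_lT_l-m\Big).$$
If the answer to (21) is yes, then $z^32^{rm}\alpha\ge1$. If it is no, then $S\ge b$ forces $\sum_lT_l>m$, so
$$z^32^{rm}\alpha\le(m+1)^32^{-r}\le1/8.$$
An approximation within a factor two separates these cases. □
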